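\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dK}{d_{\mathrm K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

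\begin{document}

\title{Leaky Edges: Sharp Error Exponents for Free Diffusion Models with Monotone Denoisers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A free diffusion model learns one scalar function, the free score, and uses it to generate Hermitian matrices of any size $N$. We prove a sampling guarantee for this method and determine its exponents. The data law may be any compactly supported measure. The learned score must have a nondecreasing denoiser, as the true score does, and at most linear growth; it need not be continuous. If its mean-square error is $\eps^2$, the continuous-time sampler, run over a logarithmic horizon and stopped at a fixed positive noise level, reproduces the spectral law at that level to expected Kolmogorov distance $O(\eps^{4/5}+N^{-2/3})$, up to logarithmic factors. Both exponents are optimal in this class of scores, already for semicircular data, because a spectral edge can leak eigenvalues at a steady rate. In particular, the linear dependence on $\eps$ known for vector-valued models fails. A second bound, $\eps^{2/3}+N^{-1/2}$ up to logarithms, depends only logarithmically on the stopping level and gives convergence to the data law itself in L\'evy distance.
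\end{abstract}

\section{Introduction}\label{sec:intro}

Score-based generative models \citep{Ho2020,Song2021} come with a guarantee that justifies their training objective. If the score is learned with mean-square error $\eps^2$, the reverse-time SDE samples the data to total variation $O(\eps)$, apart from initialization and discretization errors. No log-concavity is needed \citep{Chen2023}.

For data that are spectra, \citet{Das2025} proposed a model built on free probability. Its score is a scalar function of the eigenvalue and the noise level, so it can be learned once and then applied to matrices of every size. That paper shows that the minimizer of the training loss is the true free score. It lists reverse-time generation as unproved, and it tests a learned score at one matrix size. The question on which the method rests is therefore still to be answered: does a small loss force the generated spectrum to be right, uniformly over large $N$?

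\textbf{For monotone denoisers it does, but not at the classical rate.} At a fixed stopping level, the worst-case error is $\eps^{4/5}+N^{-2/3}$ up to logarithms. The exponents come from the edges of the spectrum. The loss puts little weight there, while repulsion keeps supplying new eigenvalues on which a score error can act.

\paragraph{Scope.} We study the continuous-time sampler with complex Hermitian noise and measure the error of its empirical spectral distribution. The accuracy of the score is a hypothesis; we do not study how many samples are needed to reach it.

\paragraph{Contributions.} There are two main results and one structural estimate. All concern scores of at most linear growth whose denoiser is nondecreasing.

\emph{1. A guarantee at every matrix size.} Theorem~\ref{thm:main} bounds the sampling error for every compactly supported data law. Atoms, gaps and singular measures are allowed. The learned score enters the bound only through $\eps$.

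\emph{2. Optimality of the exponents.} For semicircular data, Theorem~\ref{thm:lower} gives an explicit score, independent of $N$, whose sampling error is $\eps^{4/5}+N^{-2/3}$ up to logarithms. The second term occurs even with zero excess loss.

\emph{Structural result.} On a short time block we prove a substitute for the Girsanov--Pinsker bound that does not deteriorate as $N$ grows and holds across edges and cusps (Proposition~\ref{prop:block}). Complete proofs are in the appendix.

\section{Background}\label{sec:background}

Write $\gamma_v$ for the semicircular law of variance $v$, $\boxplus$ for free convolution, $D_c$ for dilation by $c$, and $H\mu(x)=\mathrm{p.v.}\int(x-y)^{-1}\dd\mu(y)$. The distribution function of $\mu$ is $F_\mu$, and $\dK(\mu,\nu)=\sup|F_\mu-F_\nu|$ is the Kolmogorov distance. The letter $C$ denotes absolute constants.

\paragraph{Forward process and free score.} We follow \citet{Das2025} with unit schedule; other schedules are time changes of this one. The data law $\mu_0$ is supported in $[-R,R]$. Put
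\[
\alpha_t=\ee^{-t},\qquad v_t=1-\alpha_t,\qquad
\mu_t=D_{\sqrt{\alpha_t}}\mu_0\boxplus\gamma_{v_t},\qquad \xi_t=2H\mu_t .
\]

\paragraph{Matrix sampler.} Fix $0<t_0<T$ and an estimate $\hat\xi$ of $\xi$. Let $\mathbb W$ be a Hermitian Brownian motion with $\E|\mathbb W_{ij}(s)|^2=s$. Let $Y_0$ be an independent $N\times N$ GUE matrix, normalized to have limiting law $\gamma_1$. The sampler solves
\begin{equation}\label{eq:sampler}
\dd Y_s=\big[\tfrac12Y_s-\hat\xi_{T-s}(Y_s)\big]\dd s+N^{-1/2}\dd\mathbb W_s,\qquad 0\le s\le T-t_0,
\end{equation}
with $\hat\xi$ applied by functional calculus. Its output $\nu^N$ is the empirical spectral distribution of $Y_{T-t_0}$. For the initial distribution $\nu^{\rm GUE}$, eigenvalue rigidity \citep[Theorem~2.2]{EYY2012} gives
\begin{equation}\label{eq:rigid}
\Prob\big(\dK(\nu^{\rm GUE},\gamma_1)>N^{-9/10}\big)\le CN^{-20}.
\end{equation}

\paragraph{Admissible scores.} A Borel function $\hat\xi$ on $[t_0,T]\times\R$ is \emph{admissible} if $\hat\xi_t(x)/(1+|x|)$ is bounded and, for each $t$, the \emph{denoiser}
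\[
x\longmapsto x-v_t\hat\xi_t(x)
\]
is nondecreasing. The true score is admissible for every $\mu_0$ (Appendix~\ref{app:geometry}). By Girsanov's theorem and linear growth, \eqref{eq:sampler} has a weak solution, unique in law \citep[Corollary~3.5.16 and \S5.3]{KS1991}. We call $\hat\xi$ \emph{$\eps$-accurate} if
\begin{equation}\label{eq:accurate}
\int_{t_0}^T\!\!\int(\hat\xi_t-\xi_t)^2\,\dd\mu_t\,\dd t\le\eps^2 .
\end{equation}
Neither condition involves $N$.

\section{Why the standard arguments fail}\label{sec:naive}

\paragraph{Girsanov's theorem loses a factor $N$.} The noise in \eqref{eq:sampler} has size $N^{-1/2}$. A drift error of size $\eps$ on each of $N$ eigenvalues therefore costs relative entropy of order $N^2\eps^2$, and Pinsker's inequality says nothing once $N\gg1/\eps$. Moreover, $\xi_t$ is in general not the score of the finite-$N$ forward process, so even $\hat\xi=\xi$ does not give an exact time reversal.

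\paragraph{Gr\"onwall's lemma has no constant to work with.} For $\mu_0=\gamma_1$ one has $\xi_t(x)=x-\sqrt{x^2-4}$ when $x>2$. The reverse drift thus has slope $+\infty$ at the edge. For data with several clusters, cube-root singularities also appear at the positive times when gaps close. Monotonicity of the denoiser bounds the slope of the drift from below, whereas a synchronous coupling needs a bound from above. Table~\ref{tab:dictionary} lists the tools we use instead.

\begin{table}[h]
\centering\small
\caption{The classical error analysis and its spectral counterpart.}\label{tab:dictionary}
\begin{tabular}{@{}ll@{}}
\toprule
Vectors & Spectra\\
\midrule
total variation & Kolmogorov distance\\
data processing & comparison of eigenvalues with shifted labels\\
Girsanov--Pinsker on the whole path & an estimate on short time blocks\\
error $\eps$ & error $\eps^{4/5}+N^{-2/3}$, up to logarithms\\
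\bottomrule
\end{tabular}
\end{table}

\section{The sampling error}\label{sec:main}

Put $h_0=\sqrt{\ee^{t_0}-1}$ and
\[
B=\frac{\big|\supp\mu_0+[-h_0,h_0]\big|}{h_0},\qquad
J=1+T+\log_+\frac1{t_0},\qquad
\Lambda=\log\Big(3+\frac1{\eps+N^{-1}}\Big),
\]
where $|\cdot|$ is Lebesgue measure. Up to a constant, $B$ counts the intervals of length $h_0$ needed to cover the data. Always $2\le B\le2+2R/\sqrt{t_0}$.

\begin{theorem}[Sampling guarantee]\label{thm:main}
Let $\mu_0$ be a probability measure on $[-R,R]$, let $\eps\ge0$, and let $\hat\xi$ be admissible and $\eps$-accurate on $[t_0,T]$. For every $N$,
\[
\E\,\dK(\nu^N,\mu_{t_0})\le C(1+R)\ee^{-T/2}
+CJ\Lambda^{14}\min\Big\{B^{2/5}\eps^{4/5}+B^{2/3}N^{-2/3},\ \eps^{2/3}+N^{-1/2}\Big\}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
A comparison principle shows that errors made on successive time blocks add without being amplified. Consider a block of length $\tau$ that carries squared score error $A$, and on which the true flow changes by at most a bounded factor wherever its density exceeds $V$. The error made there is $V^2\tau+\sqrt A+1/N$, up to logarithms. An area identity for Biane's subordination map shows that, for any data law, $O(1/\tau)$ blocks with $V\approx B\tau$ cover a unit of time. The total is $B^2\tau^2+\eps\tau^{-1/2}+(N\tau)^{-1}$, and we optimize $\tau$. The second bound uses $V\approx\sqrt\tau$. The full proof occupies Appendices~\ref{app:coordinates}--\ref{app:upper}.
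\end{proof}

\begin{corollary}[Recovering the data law]\label{cor:data}
Suppose $\Delta=\eps^{2/3}+N^{-1/2}\le\frac12$, and take $t_0=\Delta^2$ and $T=2\log(1/\Delta)$. Under the hypotheses of Theorem~\ref{thm:main}, the expected L\'evy distance between $\nu^N$ and $\mu_0$ is at most $C(1+R)\Lambda^{15}\Delta$.
\end{corollary}

\begin{proof}
Here $J\le C\Lambda$, and the L\'evy distance is at most $\dK$. The measures $\mu_{t_0}$ and $\mu_0$ are the laws of operators at norm distance at most $Rt_0+2\sqrt{t_0}$, which bounds their L\'evy distance.
\end{proof}

\begin{example}[Atomic data]
If $\mu_0$ consists of $n$ atoms, then $B\le2n$ for every $t_0$. For the two-atom law and exact score simulated by \citet{Das2025}, take $t_0=N^{-2}$ and $T=2\log N$. The continuous-time sampler then has expected L\'evy error $O(N^{-2/3}\log^{15}N)$.
\end{example}

\subsection{An obstruction: the edge leaks}

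Let $\mu_0=\gamma_1$. Then $\mu_t=\gamma_1$ and $\xi_t(x)=x$ on $[-2,2]$. For $0\le\eps\le1$ define
\begin{equation}\label{eq:bad}
\phi(x)=\eps^{2/5}\one_{[2-\eps^{4/5},\,2]}(x)+\big(1+\tfrac x2\big)\one_{(2,\infty)}(x),
\qquad \hat\xi_t(x)=x-\phi(x)\one_{\{t\le t_0+1\}}.
\end{equation}

\begin{theorem}[The exponents are optimal]\label{thm:lower}
Let $\mu_0=\gamma_1$ and $T\ge t_0+1$. The score \eqref{eq:bad} is admissible and $\eps$-accurate, and $|\hat\xi_t(x)|\le1+|x|$. There is an absolute $\eta_0>0$ such that, whenever $\eta=\max(\eps^{4/5},N^{-2/3})\le\eta_0$,
\[
\E\,\dK(\nu^N,\mu_{t_0})\ge\frac{\eta}{2\log^{16}(1/\eta)}.
\]
\end{theorem}

For fixed $t_0$ and $T=t_0+2\Lambda$, the two theorems match up to a power of $\Lambda$.

A scaling heuristic explains the exponents. A layer of width $\eta$ at the edge holds mass $\eta^{3/2}$, and repulsion refills it in time $\eta^{1/2}$. Keeping it empty therefore drains mass at rate $\eta$. This takes a push of size $\eta^{1/2}$, which adds only $\eta^{5/2}$ to the loss. When $\eta=N^{-2/3}$ the layer holds about one eigenvalue, and the noise supplies the push. The proof, in Appendix~\ref{app:lower}, derives a contradiction from time-averaged loop equations if the leak is smaller.

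\section{Training and sampling}\label{sec:training}

With weight $v_t^{-2}$ on $[t_0,T]$, the excess of the denoising loss over its minimum is exactly the left side of \eqref{eq:accurate} \citep[Appendix~D]{Das2025}. Since the true denoiser is nondecreasing, restricting the regression to nondecreasing functions does not raise the minimum. So the guarantee asks for one change to the training algorithm: fit a monotone denoiser of at most linear growth. No Lipschitz penalty is needed, and the same fit serves every $N$.

\section{Related work}\label{sec:related}

\textbf{Diffusion models.} The sampler and its loss are those of \citet{Das2025}, who builds on the time reversal of free diffusions by \citet{Dabrowski2014}. Theorem~\ref{thm:main} is a spectral counterpart of the continuous-time part of \citet{Chen2023}. \citet{Schwarz2025} learn the $N$-dimensional score of Dyson Brownian motion, which is tied to one matrix size. We know of no earlier guarantee for a free score in terms of its mean-square error. The coordinates of Appendix~\ref{app:coordinates} are those of stochastic localization \citep{Eldan2013,Montanari2023}.

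\textbf{Free probability and comparison principles.} We rely on the description of semicircular convolution by \citet{Biane1997}. Order preservation for Dyson Brownian motion is classical \citep[Lemma~4.3.6]{AGZ2010}. \citet{BDLL2022} and \citet{BLL2024} developed it into a comparison theory for the limiting distribution function. Lemma~\ref{lem:compare} is the classical argument with shifted labels.

\textbf{Random matrix dynamics.} \citet{HuangLandon2019} used complex characteristics to prove short-time rigidity for $C^4$ potentials. For edges see \citet{AdhikariHuang2020} and \citet{AggarwalHuang2023}. Random characteristics appear in \citet{vSW2019}. The dense case of Proposition~\ref{prop:block} is a localized form of this method. The additions here are a discontinuous drift controlled only in $L^2(\mu_t)$ and a reference flow with arbitrary edges and cusps. A steady flux of eigenvalues in a non-confining potential was studied by \citet{AllezDumaz2015}.

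\section{Limitations}\label{sec:limitations}

We do not treat non-monotone denoisers, time discretization, state-dependent volatility or several noncommuting matrices. Optimality is proved for a fixed stopping level and as a worst case over admissible scores. We do not know whether the dependence on $B$ is necessary, or whether the exponents in Corollary~\ref{cor:data} are optimal. At $\eps=0$ the score \eqref{eq:bad} agrees with $2H\mu_t$ on the support but differs from it outside. Whether $2H\mu_t$ itself produces an error near $N^{-2/3}$ remains open. Kolmogorov distance does not locate individual outliers. The logarithmic powers are not optimized, so the bounds are asymptotic statements.

\section{Conclusion}

For monotone denoisers, free score matching controls the spectrum generated by the continuous-time sampler, for all compactly supported data and with one score for all matrix sizes. At a fixed stopping level the worst-case exponents are $4/5$ in the score error and $2/3$ in the inverse matrix size. A single square-root edge already attains both.

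\paragraph{AI Use Statement.} This manuscript, including its proofs, was produced by an AI system. It has not been refereed or formally verified.

\appendix
\section*{Appendix}

Appendix~\ref{app:coordinates} changes coordinates and proves the comparison principle. Appendix~\ref{app:geometry} estimates the true flow. Appendices~\ref{app:upper} and~\ref{app:lower} prove Theorems~\ref{thm:main} and~\ref{thm:lower}. Throughout, $\norm{\cdot}$ is the supremum norm on $\R$, and
\[
K_\varphi(x,y)=\frac{\varphi(x)-\varphi(y)}{x-y},\qquad K_\varphi(x,x)=\varphi'(x),\qquad
Q_\varphi(\nu)=\frac12\iint K_\varphi\,\dd\nu\,\dd\nu .
\]

\section{Coordinates and comparison}\label{app:coordinates}

\paragraph{Change of variables.} With $t=T-s$, put $r=\alpha_t/v_t$, $c=\sqrt{\alpha_t}/v_t$ and $Z_r=cY_s$. Then $\dd r/\dd s=c^2$ and $\dd\log c/\dd s=1/v_t-\frac12$. So, for a new Hermitian Brownian motion,
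\[
\dd Z_r=\hat m_r(Z_r)\,\dd r+N^{-1/2}\dd\mathbb W_r,\qquad
\hat m_r(cx)=\alpha_t^{-1/2}\big(x-v_t\hat\xi_t(x)\big).
\]
The drift $\hat m_r$ is nondecreasing. The eigenvalues $\lambda_1<\dots<\lambda_N$ do not collide, and
\begin{equation}\label{eq:dyson}
\dd\lambda_i=\Big[\hat m_r(\lambda_i)+\frac1N\sum_{j\ne i}\frac1{\lambda_i-\lambda_j}\Big]\dd r+N^{-1/2}\dd\beta_i
\end{equation}
with independent Brownian motions $\beta_i$. This follows from the driftless case \citep[\S4.3]{AGZ2010} by Girsanov's theorem. Let $\nu_r$ be the empirical distribution. For $\Phi\in C^2$ and $\varphi=\Phi'$, It\^o's formula gives
\begin{equation}\label{eq:ito}
\dd\!\int\Phi\,\dd\nu=\Big[Q_\varphi(\nu)+\int\varphi\hat m\,\dd\nu\Big]\dd r+\dd\cM,\qquad
\dd[\cM]=N^{-2}\int\varphi^2\dd\nu\,\dd r,
\end{equation}
with $\cM$ a continuous local martingale. The It\^o correction is exactly the diagonal part of $Q_\varphi$.

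The true marginal and true drift become
\[
\sigma_r=D_c\mu_t=D_r\mu_0\boxplus\gamma_r,\qquad m_r(x)=x/r-2H\sigma_r(x).
\]
Set $e=\hat m-m$ and $u_r=F_{\nu_r}-F_{\sigma_r}$. Then \eqref{eq:accurate} reads $\iint e^2\,\dd\sigma_r\,\dd r\le\eps^2$.

\paragraph{Scaling.} Dividing time by $r_1$ and space by $\sqrt{r_1}$ maps $[r_1,2r_1]$ to $[1,2]$. It replaces $\mu_0$ by $D_{\sqrt{r_1}}\mu_0$ and preserves \eqref{eq:dyson}, monotonicity, $\dK$ and the integrated squared error. We therefore work on subintervals of $[1,2]$ and put $B_1=|\supp\mu_0+[-1,1]|$ for the rescaled data law. For a compact set $E$,
\[
|E+[-h,h]|=|E|+2h+\sum_{\text{bounded gaps}}\min(\text{length},2h),
\]
so $|E+[-h,h]|/h$ is nonincreasing in $h$. Since $r_1\le h_0^{-2}$, we have $B_1\le B$.

\paragraph{Smoothing.} Mollifying $\hat m$ in $x$ gives nondecreasing drifts $\hat m^n$ that are locally Lipschitz in $x$, uniformly in $r$. They obey a common linear growth bound and, for each $r$, converge to $\hat m_r$ off a countable set. The measures $\sigma_r$ and the laws of the eigenvalues are absolutely continuous. By dominated convergence the squared errors converge, and the relative entropy of the path laws,
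\[
\tfrac N2\,\E\int\mathrm{Tr}\,(\hat m-\hat m^n)^2(Z_r)\,\dd r,
\]
tends to zero. The laws therefore converge in total variation. We may thus assume that the drift is locally Lipschitz when proving upper bounds or stochastic orderings. Then \eqref{eq:dyson} has a unique strong solution. The Lipschitz constant will not enter any estimate.

\begin{lemma}[Comparison]\label{lem:compare}
Let $\lambda,\lambda'$ solve \eqref{eq:dyson} with locally Lipschitz drifts $\hat m\ge\tilde m$ of linear growth, not necessarily monotone. Let $k\ge0$. If initially $\lambda_{i+k}\ge\lambda'_i$ for all $i\le N-k$, the processes can be coupled so that this persists. In that coupling $F_\nu\le F_{\nu'}+k/N$ at all times.
\end{lemma}

\begin{proof}
Drive $\lambda'_i$ by $\beta_{i+k}$, with indices modulo $N$. The differences $w_i=\lambda_i'-\lambda_{i+k}$, $i\le N-k$, are absolutely continuous. Suppose $w_i=\max_jw_j>0$. A matched index $j$ contributes to $N\dot w_i$ the term
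\[
\frac{w_j-w_i}{(\lambda_i'-\lambda_j')(\lambda_{i+k}-\lambda_{j+k})}\le0 .
\]
The top $k$ particles of $\lambda'$ push $\lambda_i'$ down, and the bottom $k$ particles of $\lambda$ push $\lambda_{i+k}$ up. The drifts contribute at most a local Lipschitz constant times $w_i$. Gr\"onwall's lemma, applied pathwise, gives $\max_j(w_j)_+=0$.
\end{proof}

\section{Geometry of the true flow}\label{app:geometry}

Let $r\in[1,2]$. Let $g$ and $G_\sigma$ be the Cauchy transforms of $\mu_0$ and $\sigma_r$, with kernel $(z-y)^{-1}$. We use the following facts from \citet{Biane1997}, rescaled. The function $G_\sigma$ extends continuously to the closed upper half-plane, $|G_\sigma|\le r^{-1/2}$, and $\omega=z/r-G_\sigma(z)$ satisfies
\begin{equation}\label{eq:sub}
z=r\omega+g(\omega)\qquad\text{wherever }\im\omega>0 .
\end{equation}
On the real axis write $\omega=a+ib$. Then $0\le b\le1$, the density of $\sigma_r$ is $b/\pi$, and
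\[
m=2a-x/r,\qquad a=m+H\sigma_r .
\]

\paragraph{Monotonicity and continuity.} Put $n_k=\int|\omega-y|^{-k}\dd\mu_0(y)$. The imaginary part of \eqref{eq:sub} gives $n_2\le r$, with equality for real $z$. Differentiating,
\begin{equation}\label{eq:der}
1/\omega'=r+g'(\omega),\qquad \re(1/\omega')=r-n_2+2(\im\omega)^2n_4,\qquad \partial_r\omega=-\omega\omega' .
\end{equation}
Since $|g'(\omega)|\le n_2\le r$, we have $\re\omega'\ge1/(2r)$ in the upper half-plane. Thus $m$ and $a$ are nondecreasing. Together with the bound on $G_\sigma$ and scaling, this shows that the true score is admissible.

From $n_4\ge n_2^2$, separating the cases $n_2\le\frac12$ and $n_2>\frac12$, we get $|\omega'|\le2\max(1,(\im\omega)^{-2})$. The Schwarz--Pick lemma gives
\begin{equation}\label{eq:pick}
|\omega'(z)|\le\im\omega(z)/\im z .
\end{equation}
Combining the two, $|\omega'|\le2+2(\im z)^{-2/3}$. Boundary values are therefore attained uniformly, and $a,b$ are jointly continuous in $(r,x)$. Where $b>0$ they are smooth, by \eqref{eq:der} and the implicit function theorem.

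\paragraph{Trajectories.} The last identity in \eqref{eq:der} gives $\partial_rb+\partial_x(ab)=0$ in distributions. Hence $F_{\sigma_r}(x)$ is jointly $C^1$, with $\partial_rF=-a\,\partial_xF$. A \emph{trajectory} is a solution of $\dot X=a(r,X)$. One passes through every point, by Peano's theorem. Along it $F_{\sigma_r}(X(r))$ is constant; we call this constant its \emph{label}.

At a real point with $b>0$, let $j=\int(\omega-y)^{-2}(\bar\omega-y)^{-1}\dd\mu_0(y)$. Since $n_2=r$, we have $r+g'(\omega)=2ibj$ and $|\frac12g''(\omega)-j|\le2bn_4$. With \eqref{eq:der} and $\omega''=-g''(\omega)\omega'^3$, this yields
\begin{equation}\label{eq:second}
b\,|g''(\omega)|\le3/|\omega'|,\qquad b\,|\omega''|\le3|\omega'|^2 .
\end{equation}
Along a trajectory, $\dot\omega=-ib\omega'$ and $\frac{\dd}{\dd r}(1/\omega')=1-ibg''(\omega)\omega'$. The latter has modulus at most $4$. So $\Theta:=b|\omega'|$ satisfies, along trajectories and while $b>0$,
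\begin{equation}\label{eq:along}
|\dot b|\le\Theta,\qquad \Big|\frac{\dd}{\dd r}\log\Theta\Big|\le\frac{5\Theta}b .
\end{equation}

For $V>0$ define
\[
M_V(r)=1+\sup\{\Theta(r,x):b(r,x)\ge V\},\qquad\sup\emptyset=0 .
\]
An interval $I\subset[1,2]$ is \emph{$V$-regular} if $\sup_IM_V\le V/|I|$. This property is preserved when $V$ increases.

\begin{lemma}\label{lem:geometry}
\textup{(a)} $\int_1^2M_V\,\dd r\le1+\min\{1/V,\ 4B_1\log_+(2/V)\}$.

\textup{(b)} If $\int_IM_V\,\dd r\le V$, then $I$ is $\ee^5V$-regular.

\textup{(c)} The function $\max(b,V)^2$ is $2M_V(r)$-Lipschitz in $x$. For $x\in\R$ and $\im z\ge0$,
\[
|G_\sigma(z)-H\sigma_r(x)|\le C\Big(b(r,x)+V+\sqrt{M_V(r)\,|z-x|}\Big).
\]
\end{lemma}

\begin{proof}
(a) On the real axis \eqref{eq:der} gives $|\omega'|\le b^{-2}$, which proves the first bound. For the second, the compactly supported function $(b-V/2)_+|\omega'|$ has $x$-derivative at most $4|\omega'|^2\one_{b>V/2}$ in modulus, by \eqref{eq:second}. It is at least $\Theta/2$ where $b\ge V$. Hence
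\[
M_V(r)\le1+4\int_{b>V/2}|\omega'|^2\,\dd x .
\]
On $\{b>0\}$ the map $(r,x)\mapsto\omega$ is injective, because $\omega$ determines $r=n_2$ and then $x$. Its Jacobian has modulus $b|\omega'|^2$, by \eqref{eq:der}. Its image lies within distance $1$ of $\supp\mu_0$, because $n_2\ge1$. Therefore
\[
\int_1^2\!\!\int_{b>V/2}|\omega'|^2\,\dd x\,\dd r=\iint_{\text{image}\,\cap\{b>V/2\}}\frac{\dd a\,\dd b}b\le B_1\log_+(2/V).
\]

(b) Choose $r'\in I$ with $M_V(r')\le V/|I|$. By \eqref{eq:along}, a trajectory through a point with $b\ge\ee^5V$ keeps $b>V$ on $I$, and $\Theta$ changes along it by a factor at most $\ee^5$. So $M_{\ee^5V}\le\ee^5M_V(r')$ on $I$.

(c) The first claim follows from $|\partial_xb^2|\le2\Theta$. Put $W_d=b(r,x)+V+\sqrt{M_V(r)d}$. Then $b(r,y)\le CW_{|y-x|}$, and the Poisson formula gives $\im\omega(x+id)\le CW_d$ for $d\le1$. The function $\re\omega'$ is the Poisson integral of the positive measure $\dd a$. By \eqref{eq:pick},
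\[
a(x+d)-a(x-d)\le2\pi d\,\re\omega'(x+id)\le CW_d .
\]
This proves the estimate for real $z$ with $|z-x|\le1$. For other real $z$ use $|G_\sigma|\le1$. The Poisson formula extends it to complex $z$.
\end{proof}

\section{Proof of the sampling guarantee}\label{app:upper}

\begin{proposition}[One block]\label{prop:block}
There is an absolute $\delta_0>0$ with the following property. Let $I=[r_0,r_0+\tau]\subset[1,2]$ be $V$-regular, let $\hat m$ be nondecreasing in $x$, and put $A=\int_I\int e^2\,\dd\sigma_r\,\dd r$. Suppose $\delta\le\delta_0$ and
\[
\delta\ge L^{12}\big(V^2\tau+\sqrt A+N^{-1}\big),\qquad L=\log(1/\delta).
\]
Start \eqref{eq:dyson} at time $r_0$ from points with $F_{\sigma_{r_0}}(\lambda_i)=(i-\frac12)/N$. Then $\sup_I\norm{u_r}\le\delta$ with probability at least $1-\delta^{10}$.
\end{proposition}

\begin{proof}
Increase $V$ so that $\delta=L^{12}V^2\tau$, and put $M=V/\tau\ge1$. The process $\norm{u_r}$ is continuous and starts at $1/(2N)$. Stop all processes when it reaches $\delta$. It suffices to show that $\norm{u_r}\le\delta/2$ up to that time, with the stated probability.

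\emph{Step 1: reduction to finitely many trajectories.} For each $r$, all but countably many level sets of $F_{\sigma_r}$ are single points. By Fubini's theorem, for almost every $p$ a trajectory with label $p$ equals the $p$-quantile of $\sigma_r$ at almost every time. Divide $(0,1)$ into $\lceil8/\delta\rceil$ equal intervals. In each we can then choose a label whose trajectory satisfies
\begin{equation}\label{eq:goodlabel}
\int_Ie(r,X(r))^2\,\dd r\le CA/\delta .
\end{equation}
We will show $|u_r(X(r))|\le C\delta L^{-1/2}$ for all these trajectories. Monotonicity of distribution functions then gives $\norm{u_r}\le\delta/4+C\delta L^{-1/2}\le\delta/2$.

Fix one such $X$, and put $b_0=b(r_0,X(r_0))$. By \eqref{eq:along}, $\max(b,V)$ varies by at most $V$ along $X$.

\emph{Step 2: the error equation.} Let $\varphi$ be a test function of $r$ and $x-X(r)$, and let $\dot\varphi$ be its time derivative with $x-X(r)$ held fixed. The measures $\sigma_r$ satisfy \eqref{eq:ito} with drift $m$ and no martingale. Since $\dot X=m(X)+H\sigma(X)$, subtraction gives
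\begin{equation}\label{eq:error}
\dd\!\int\varphi u\,\dd x=\Big[\int\dot\varphi u\,\dd x-\cD(\varphi)-\cR(\varphi)\Big]\dd r-\dd\cM,
\end{equation}
where
\begin{align*}
\cD(\varphi)&=\int\varphi\,(\hat m-m(X))\,\dd\nu-\int\varphi\,(m-m(X))\,\dd\sigma,\\
\cR(\varphi)&=Q_\varphi(\nu)-Q_\varphi(\sigma)-H\sigma(X)\int\varphi\,\dd(\nu-\sigma).
\end{align*}

For a length $\ell$, write $\tilde x=(x-X)/\ell$ and $W=b(r,X)+V+\sqrt{M\ell}$. We claim that if $|\psi^{(k)}(x)|\le C\ell^{-1-k}(1+|\tilde x|)^{-2}$ for $0\le k\le3$, then
\begin{equation}\label{eq:R}
|\cR(\psi)|\le C\,\frac\delta\ell\Big(\frac\delta\ell+W\Big).
\end{equation}
Integration by parts gives
\[
\cR(\psi)=\frac12\iint\partial_x\partial_yK_\psi\;u(x)u(y)\,\dd x\,\dd y-\int f'u\,\dd x,\qquad
f(x)=\int K_\psi(x,y)\,\dd\sigma(y)-H\sigma(X)\psi(x).
\]
For $|x-y|\le\ell$ use $\partial_x\partial_yK_\psi=\int_0^1\vartheta(1-\vartheta)\psi'''(\vartheta x+(1-\vartheta)y)\,\dd\vartheta$. For $|x-y|>\ell$ differentiate the quotient directly. This gives
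\[
\iint|\partial_x\partial_yK_\psi|\le C\big(\ell\norm{\psi'''}_{L^1}+\ell^{-1}\norm{\psi'}_{L^1}+\ell^{-2}\norm{\psi}_{L^1}\big)\le C\ell^{-2}.
\]
Next, $f'(x)=\psi'(x)[\re G_\sigma(x+i\ell)-H\sigma(X)]+\int k(x,y)\,\dd\sigma(y)$, where
\[
k=\partial_xK_\psi-\frac{\psi'(x)(x-y)}{(x-y)^2+\ell^2},\qquad
|k|\le\frac C{\ell^3}\,\frac{(1+|\tilde x|)^{-2}+(1+|\tilde y|)^{-2}}{(1+|\tilde x-\tilde y|)^2}
\]
by the same splitting. Lemma~\ref{lem:geometry}(c) bounds the square bracket by $CW(1+|\tilde x|)^{1/2}$ and the density of $\sigma$ at $y$ by $CW(1+|\tilde y|)^{1/2}$. Hence $\norm{f'}_{L^1}\le CW/\ell$, which proves \eqref{eq:R}.

Over all trajectories, we will use at most $CL^8\delta^{-5}$ martingales $\cM$, each with quadratic variation at most $CL/N^2\le C\delta^2L^{-23}$. By the exponential martingale inequality, each exceeds $\delta/L$ in modulus with probability at most $2\exp(-L^{21}/C)$. We work on the event that none does. It has probability at least $1-\delta^{10}$.

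\emph{Step 3: the dilute case $b_0\le L^5V$.} Take $\ell=L^{13/2}V\tau=\sqrt{L\delta\tau}\le1$ and $U=\delta/\ell=L^{11/2}V$. Then $W\le CL^5V$ and $\tau U^2=\delta/L$. By Lemma~\ref{lem:geometry}(c), both $b$ and $|m-m(X)|$ are at most $CW$ on $[X-\ell,X+\ell]$. This interval has $\sigma$-mass at most $CW\ell\le C\delta L^{-1/2}$, and hence $\nu$-mass at most $C\delta$.

Let $\varphi\ge0$ be a fixed smooth bump of integral one, rescaled to have support in $[X,X+\ell]$. Then $\dot\varphi=0$. On its support, monotonicity gives $\hat m-m(X)\ge e(X)$. Therefore
\[
-\cD(\varphi)\le CU|e(X)|+CW^2,\qquad|\cR(\varphi)|\le CU^2,\qquad[\cM]\le\frac{C\tau\delta}{N^2\ell^2}\le\frac C{N^2}.
\]
By \eqref{eq:goodlabel}, $\int_IU|e(X)|\,\dd r\le C\sqrt A$. So \eqref{eq:error} gives $\int\varphi u\le C\delta/L$, and
\[
u(X)\le\int\varphi u\,\dd x+\sigma([X,X+\ell])\le C\delta L^{-1/2}.
\]
A bump on $[X-\ell,X]$, where $\hat m-m(X)\le e(X)$, gives the matching lower bound.

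\emph{Step 4: the dense case $b_0>L^5V$.} Put $\ell=b_0^2/(16M)$, $h=\delta/b_0$, $y_0=h/L^2$ and $d=b_0\tau+Lh$. Then
\begin{equation}\label{eq:ratios}
b_0\tau/\ell\le16L^{-5},\qquad h/\ell\le16L^{-3},\qquad d/\ell\le CL^{-2},\qquad \ell/y_0\le L^2/\delta .
\end{equation}
By Lemma~\ref{lem:geometry}(c), $b_0/2\le b\le2b_0$ on $[X-2\ell,X+2\ell]$. There $|m'|\le2|\omega'|+1\le Cb_0/\ell$. Also $W\le Cb_0$.

We first transfer the score error from $\sigma$ to $\nu$. Cover $[X-\ell,X+\ell]$ by consecutive cells of length $h$. Each cell, and each neighbor of a cell, has $\sigma$-mass comparable to $\delta$ and $\nu$-mass at most $C\delta$. If $x$ lies in a cell and $x^-,x^+$ lie in its left and right neighbors, monotonicity of $\hat m$ gives
\[
e(x^-)-C\delta/\ell\le e(x)\le e(x^+)+C\delta/\ell .
\]
Square the resulting bound on $|e(x)|$, average $x^\pm$ against $\sigma$, and sum over the cells. By \eqref{eq:ratios},
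\begin{equation}\label{eq:transfer}
\int\!\!\int_{|x-X|\le\ell}e^2\,\dd\nu\,\dd r\le CA+C\tau b_0\ell\,(\delta/\ell)^2\le C\delta^2L^{-5}.
\end{equation}

Let $G_\nu$ be the Cauchy transform of $\nu_r$. A \emph{characteristic} is a solution of
\[
\dot w=\tfrac12(G_\nu+G_\sigma)(X+w)-H\sigma(X)
\]
in the region $\Omega=\{|w|<\ell/4,\ \im w>y_0/2\}$. Put $y=\im w$ and $P(x)=-\pi^{-1}\im(X+w-x)^{-1}$. In $\Omega$,
\[
-\dot y=\tfrac12|\im G_\nu|+\tfrac12|\im G_\sigma|\ge b_0/C,\qquad
|\dot w|\le C(b_0+\delta/y),\qquad \int P^2\dd\nu\le|\dot y|/y .
\]
The middle bound uses Lemma~\ref{lem:geometry}(c) and $|G_\nu-G_\sigma|\le\pi\delta/y$. Along any characteristic we obtain
\begin{equation}\label{eq:char}
\int\frac{\dd r}y\le\frac{CL}{b_0},\qquad\int|\dot w|\,\dd r\le Cd,\qquad\iint P^2\,\dd\nu\,\dd r\le CL .
\end{equation}

Start a characteristic at time $r_0$ from each point of $\Omega$ in a square lattice of mesh $y_0^2/(8\ell)$, and stop it on leaving $\Omega$. There are at most $CL^8\delta^{-4}$ of them, and they are adapted and of finite variation. For each, apply \eqref{eq:error} with $\varphi=\chi P$. Here $\chi$ is a fixed smooth cutoff in $\tilde x$, equal to $1$ for $|\tilde x|\le\frac12$ and to $0$ for $|\tilde x|\ge1$. By \eqref{eq:char}, $[\cM]\le CL/N^2$, as Step~2 requires.

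For $\psi=(X+w-x)^{-1}$ we have $Q_\psi(\nu)=\frac12G_\nu^2$, so
\[
\cR(\psi)=\dot w\,(G_\nu-G_\sigma)=\int\dot\psi u\,\dd x .
\]
Taking imaginary parts gives $\cR(P)=\int\dot Pu$. The drift in \eqref{eq:error} therefore equals
\[
\cR\big((1-\chi)P\big)-\int(1-\chi)\dot Pu\,\dd x-\int\varphi e\,\dd\nu+\int\big(\varphi\,(m-m(X))\big)'u\,\dd x .
\]
Suppose the characteristic has $|w|\le h$ at a time $r_*$. Then $|w|\le Cd$ on $[r_0,r_*]$. We bound the time integrals of the four terms in order, using \eqref{eq:ratios} and \eqref{eq:char}.
\begin{itemize}
\item By \eqref{eq:R}, the first is at most $C\delta b_0\tau/\ell\le C\delta L^{-5}$.
\item Since $\int(1-\chi)|\dot P|\le C|\dot w|/\ell$, the second is at most $C\delta d/\ell\le C\delta L^{-2}$.
\item By Cauchy--Schwarz and \eqref{eq:transfer}, the third is at most $C\delta L^{-2}$.
\item Since $\norm{(\varphi\,(m-m(X)))'}_{L^1}\le C(b_0/\ell)(1+|w|/y)$, the fourth is at most $C\delta(b_0\tau+Ld)/\ell\le C\delta/L$.
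\end{itemize}
Thus $|\int\varphi u|\le C\delta/L$ at time $r_*$.

It remains to find, for each $r_*$, a lattice characteristic that ends at a useful point. Let $\mathbb D$ be the open disc of radius $y_0/2$ centered at $h/L+iy_0$. Run the characteristic equation backward from $\mathbb D$ at time $r_*$. The imaginary part increases and the path has length at most $Cd$, so it stays in $\Omega$ until time $r_0$. The resulting map $\Psi$ is holomorphic and injective on $\mathbb D$. Since $|\partial_w\dot w|\le|\dot y|/y$, its derivative at the center has modulus at least $y_0/\ell$. By Koebe's quarter theorem, $\Psi(\mathbb D)$ contains a disc of radius $y_0^2/(8\ell)$, and hence a lattice point.

For the characteristic from that point, $P$ at time $r_*$ puts mass $1-O(1/L)$ on $[X,X+2h/L]$. On this interval $u\ge u(X)-C\delta/L$. Consequently
\[
u(X)\le\int\varphi u\,\dd x+C\delta/L\le C\delta/L .
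\]
The disc centered at $-h/L+iy_0$ gives the lower bound.
\end{proof}

Write $D^\pm(r)=\sup_x(\pm u_r(x))\in[0,1]$.

\begin{corollary}[Errors add]\label{cor:add}
With $I$ and $\delta$ as in Proposition~\ref{prop:block}, start \eqref{eq:dyson} from any distinct points. For each sign, $\sup_ID^\pm\le D^\pm(r_0)+2\delta$ with probability at least $1-\delta^{10}$.
\end{corollary}

\begin{proof}
Let $\lambda'$ start as in the proposition, and let $k=\lceil ND^+(r_0)\rceil$. Initially $F_\sigma(\lambda_{i+k})\ge i/N$, so $\lambda_{i+k}\ge\lambda_i'$. By Lemma~\ref{lem:compare}, $u\le F_{\nu'}-F_\sigma+k/N$ throughout $I$. Now apply the proposition to $\lambda'$ and use $1/N\le\delta$. For $D^-$, exchange the roles of $\lambda$ and $\lambda'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\eps>0$, since the case $\eps=0$ follows by a limit. The laws $\mu_T$ and $\gamma_1$ belong to operators at norm distance at most $(R+2)\ee^{-T/2}$, and $\gamma_1$ has bounded density. With \eqref{eq:rigid}, the initial values of $\E D^\pm$ are at most $C(1+R)\ee^{-T/2}+CN^{-9/10}$.

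The time $r$ ranges over a subset of $[\ee^{-T},1/t_0]$, so it splits into at most $CJ$ pieces that rescale into $[1,2]$. Fix one piece. Suppose $\tau$ and $V$ satisfy
\begin{equation}\label{eq:choice}
\max(\eps^2,N^{-1})\le\tau\le1,\qquad\int_1^2M_V\,\dd r\le V/\tau .
\end{equation}
The measure $\big(1+\tau M_V/V+\eps^{-2}\int e^2\dd\sigma_r\big)\dd r$ gives the piece mass at most $3$. Cut the piece into at most $4/\tau$ intervals of mass at most $\tau$. Each has length at most $\tau$, has $A\le\eps^2\tau$, and is $\ee^5V$-regular by Lemma~\ref{lem:geometry}(b).

Put $\delta_1=\ee^{10}V^2\tau+\eps\sqrt\tau+N^{-1}$, so that $\log(1/\delta_1)\le C\Lambda$. On each interval, $\E D^\pm$ increases by at most $C\Lambda^{12}\delta_1$. This is trivial unless $\delta_1$ is small. In that case it follows from the Markov property and Corollary~\ref{cor:add} with $\delta=\delta_1\log^{12}(1/\delta_1)$. The increase over the piece is thus at most
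\begin{equation}\label{eq:piece}
C\Lambda^{12}\Big(V^2+\frac\eps{\sqrt\tau}+\frac1{N\tau}\Big).
\end{equation}

Let $\Delta$ be either entry of the minimum in the theorem. We may assume $\Delta\le1$. For the first entry take $\tau=\sqrt\Delta/B$ and $V=C_1\Lambda\sqrt\Delta$, with $C_1$ a large absolute constant. For the second take $\tau=\Delta$ and $V=2\sqrt\Delta$. In both cases
\[
\eps/\sqrt\tau\le\Delta,\qquad 1/(N\tau)\le\Delta,
\]
which gives the first condition in \eqref{eq:choice}. The second condition follows from Lemma~\ref{lem:geometry}(a), using its logarithmic bound for the first entry and its bound $1/V$ for the second. So \eqref{eq:piece} is at most $C\Lambda^{14}\Delta$. Sum over the pieces and use $\dK\le D^++D^-$.
\end{proof}

\section{The obstruction, in full}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The function $\phi$ is nonnegative and nondecreasing. The denoiser is $\alpha_tx+v_t\phi(x)$ or $\alpha_tx$, so the score is admissible, and its growth bound is immediate. Accuracy follows from
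\[
\int\phi^2\,\dd\gamma_1=\eps^{4/5}\gamma_1([2-\eps^{4/5},2])\le\eps^2\le\eta^{5/2}.
\]

Until its last unit of time, the sampler is a stationary GUE process. We use the original spatial coordinates and parametrize the last unit by $s\in[0,1]$. The eigenvalues then solve \eqref{eq:dyson} with drift $-x/2+\phi(x)$, which equals $1$ for $x>2$. Write $\nu_s$ for their empirical distribution, and put
\[
u_s=F_{\nu_s}-F_{\gamma_1},\qquad L=\log(1/\eta),\qquad\theta=L^{-14}.
\]

\emph{Step 1: reduction to a short time.} Apply Lemma~\ref{lem:compare} with $k=0$ to three processes, in which $\phi$ acts on $[0,1]$, on $[1-\theta,1]$, and never. This gives $\E\sup(-u_1)\ge\E\sup(-u_\theta)$ and $\E\sup u_\theta\le\E\norm{u_0}$. By \eqref{eq:rigid}, $\E\norm{u_0}\le C\eta^{4/3}$. Hence $\E\norm{u_1}\ge\E\norm{u_\theta}-C\eta^{4/3}$. It suffices to derive a contradiction from the assumption that
\begin{equation}\label{eq:contra}
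\E\norm{u_\theta}\le\eta L^{-16}
\end{equation}
along a sequence of parameters with $\eta\to0$. All asymptotic notation refers to this sequence.

\emph{Step 2: an a priori bound.} In the coordinates of Appendix~\ref{app:coordinates}, the interval $s\in[0,\theta]$ rescales to a subinterval of $[1,2]$ of length $O(\theta)$. There $\sigma_r$ is semicircular with variance in $[1,6]$. Its explicit Cauchy transform gives $\Theta\le C$, so intervals of length at most $\sqrt\eta$ are $C\sqrt\eta$-regular. On each of them $A\le C\eta^3$, and $1/N\le\eta^{3/2}$. Apply Corollary~\ref{cor:add} on $O(\theta/\sqrt\eta)$ such intervals with $\delta=CL^{12}\eta^{3/2}$. The increments sum to $O(\eta/L^2)$. With \eqref{eq:rigid}, the event
\begin{equation}\label{eq:apriori}
\sup_{s\le\theta}\norm{u_s}\le\eta/L
\end{equation}
has probability at least $1-\eta^{10}$. Every integrand below is deterministically $O(\eta^{-5})$, so the complement of this event contributes $o(\eta)$ to all averages. Pointwise estimates are stated on \eqref{eq:apriori}.

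Put
\[
\av{\,\cdot\,}=\frac1\theta\,\E\int_0^\theta(\,\cdot\,)\,\dd s,\qquad
\cJ(\varphi)=Q_\varphi(\nu)+\int\varphi\,\big(-\tfrac x2+\phi\big)\dd\nu .
\]
By \eqref{eq:ito}, $\av{\cJ(\varphi)}=\theta^{-1}\E\int\varphi\,(u_0-u_\theta)\,\dd x$. The expected second moment of $\nu_s$ is bounded, so $\E|u_s(x)|\le C/x^2$ for $|x|>2$. Use this for $|x|>1/\eta$ and \eqref{eq:contra} elsewhere. For $C^1$ functions with $|\varphi(x)|\le C/(|x-2|+\eta)$ we get
\begin{equation}\label{eq:flux}
|\av{\cJ(\varphi)}|\le C\theta^{-1}\big(\eta L^{-15}+\eta^2\big)=o(\eta).
\end{equation}

\emph{Step 3: few eigenvalues linger outside.} Take $\varphi(x)=(x-2)_+^2/((x-2)_++\eta)^3$. Since $\varphi'\ge-3\varphi/\eta$,
\[
K_\varphi(x,y)\ge-\frac3\eta\big(\varphi(x)+\varphi(y)\big)\one_{x>2,\,y>2}.
\]
Also $\nu((2,\infty))\le\norm u$. So $\cJ(\varphi)\ge(1-3/L)\int\varphi\,\dd\nu$. Fix $\kappa=10^{-4}$, and put
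\[
x_*=2+\kappa\eta/2,\qquad\Gamma=\int_{x>x_*}\frac{\dd\nu(x)}{x-2}\le C\int\varphi\,\dd\nu .
\]
By \eqref{eq:flux}, $\av\Gamma=o(\eta)$.

\emph{Step 4: the first loop equation.} For $\zeta\in\{\kappa\eta,\eta\}$, choose a positive function $\psi_\zeta$ that equals $(2+\zeta-x)^{-1}$ for $x\le x_*$ and $(x-2)^{-1}$ for $x\ge2+\eta$. Take it to be $\eta^{-1}$ times a fixed smooth function of $(x-2)/\eta$. Then
\[
|K_{\psi_\zeta}(x,y)|+\eta\,|K_{\psi_\zeta'}(x,y)|\le C\psi_\zeta(x)\psi_\zeta(y),
\]
and $K_{\psi_\zeta}(x,y)=\psi_\zeta(x)\psi_\zeta(y)$ for $x,y\le x_*$. Put $G_\zeta=\int\psi_\zeta\,\dd\nu$ and $q_\zeta=G_\zeta-1-\zeta/2$. The Cauchy transform of $\gamma_1$ at $2+\zeta$ is $1+O(\sqrt\eta)$. So, for every configuration,
\begin{equation}\label{eq:qsmall}
|q_\zeta|\le C\big(\sqrt\eta+\norm u/\eta\big).
\end{equation}
In particular $G_\zeta=1+o(1)$ on \eqref{eq:apriori}. For $x\le x_*$ we have $-\frac x2\psi_\zeta=\frac12-(1+\frac\zeta2)\psi_\zeta$. Completing the square and using $\phi\ge0$,
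\[
\cJ(\psi_\zeta)\ge\tfrac12\big(q_\zeta^2-\zeta-\zeta^2/4\big)-C(\Gamma+\norm u).
\]
Now \eqref{eq:flux} yields
\begin{equation}\label{eq:q2}
\av{q_\zeta^2}\le2\zeta .
\end{equation}

From here on, $\psi$, $G$ and $q$ without a subscript refer to $\zeta=\kappa\eta$. Put
\[
S_{\rm far}=\int_{x<2-\eta}\psi^2\,\dd\nu,\qquad S_{\rm near}=\int_{2-\eta\le x\le x_*}\psi^2\,\dd\nu .
\]
For $x\le x_*$ we have $\psi-\psi_\eta=(1-\kappa)\eta\,\psi\psi_\eta\ge\frac\eta4\psi^2\one_{x<2-\eta}$. Hence $\eta S_{\rm far}\le4(|q|+|q_\eta|)+C\Gamma$. By \eqref{eq:q2} and Cauchy--Schwarz,
\begin{equation}\label{eq:far}
\av{|q|S_{\rm far}}\le16\sqrt\kappa+o(1).
\end{equation}

\emph{Step 5: the second loop equation.} For $x,y\le x_*$ we have $\psi'=\psi^2$ and $K_{\psi'}=\psi(x)\psi(y)(\psi(x)+\psi(y))$. Also $S_{\rm far}+S_{\rm near}\le CG/\eta$. By \eqref{eq:ito}, the drift of $q$ is
\begin{equation}\label{eq:driftq}
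\cJ(\psi')=q\,(S_{\rm far}+S_{\rm near})+\frac G2+\int_{x\le x_*}\psi^2\phi\,\dd\nu+O(\Gamma/\eta).
\end{equation}
Since $\psi\ge1/(2\eta)$ on $[2-\eta,x_*]$, its quadratic variation grows at rate at least $S_{\rm near}/(4N^2\eta^2)$.

Define a convex $C^2$ function $f$ by $f(-\infty)=0$ and, with $q_-=\max(-q,0)$,
\[
f'(q)=\begin{cases}(1-q_-^2/\eta)_+^2&\text{if }\eta=\eps^{4/5},\\[2pt]
\exp(-4q_-^2/\eta)&\text{otherwise.}\end{cases}
\]
In both cases $0\le f'\le1$, $f'(q)\ge1-4q^2/\eta$ and $0\le f(q)\le|q|+\sqrt\eta$. Moreover,
\begin{equation}\label{eq:near}
f'(q)\Big(qS_{\rm near}+\int_{x\le x_*}\psi^2\phi\,\dd\nu\Big)+\frac{f''(q)\,S_{\rm near}}{8N^2\eta^2}\ge0 .
\end{equation}
In the first case this holds because $\phi\ge\sqrt\eta$ on $[2-\eta,x_*]$ and $f'$ vanishes for $q<-\sqrt\eta$. In the second case $N^{-2}=\eta^3$ and $f''=8q_-f'/\eta$, so the last term equals $q_-f'(q)S_{\rm near}$.

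Apply It\^o's formula to $f(q)$, and use \eqref{eq:q2}--\eqref{eq:near} together with $\av\Gamma=o(\eta)$. We obtain
\[
\frac1\theta\,\E f(q(\theta))\ge\tfrac12\av{f'(q)G}-\av{|q|S_{\rm far}}-o(1)
\ge\tfrac12-4\kappa-16\sqrt\kappa-o(1)>\tfrac14 .
\]
By \eqref{eq:qsmall} and \eqref{eq:contra}, however, the left side is at most $CL^{14}(\sqrt\eta+L^{-16})=o(1)$. This contradiction proves the theorem.
\end{proof}

\end{document}
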